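# The Cost of Solving a Hierarchical Variational Inequality for All Parameter Values

Claude

*Autonomous unpublished manuscript*

The limits of the hierarchical fixed point algorithm of Wairojjana and Kumam solve $\langle (A-\gamma f)\tilde x+\tau(I-S)\tilde x,\,x-\tilde x\rangle\ge 0$ for $x\in F(T)$, with one limit for each $\tau\in[0,\infty)$. We ask how many evaluations of $S$ and $f$ are needed to solve all these inequalities together. We assume that $A$ is self-adjoint, that the underlying hierarchical problem is solvable with normalized data, and that projections onto $F(T)$ are free. Then the worst-case cost in $\ell^2$ of reaching residual $\varepsilon$ for every $\tau$ has exact order
$$\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{\frac12+\frac1\pi\arcsin(\gamma\rho/\bar\gamma)},$$
where $\rho$ is the contraction constant of $f$ and $\bar\gamma$ is the coefficient of $A$. An iteration with steps of equal length attains this order, and no deterministic or randomized method improves it. In the same model, approximating the solutions within distance $\varepsilon$ for all $\tau\le\Lambda$ has cost of order $\Lambda/\varepsilon$, for large $\Lambda$ and small $\varepsilon$.

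## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S,T:C\to C$ be *nonexpansive*, that is, $1$-Lipschitz. We suppose that the fixed point set $F(T)$ is nonempty, and we write $P_{F(T)}$ for the metric projection onto it. Let $f:C\to H$ be $\rho$-Lipschitz with $0\le\rho<1$. Let $A$ be a self-adjoint linear operator with
$$\bar\gamma\|x\|^2\le\langle Ax,x\rangle\le L\|x\|^2,\quad\forall x\in H,$$
and let $\gamma>0$ satisfy $\gamma\rho<\bar\gamma$. The *hierarchical fixed point problem* asks for $x^*\in F(T)$ with
$$\langle (I-S)x^*,x-x^*\rangle\ge0,\quad\forall x\in F(T).\tag{1.1}$$

Browder [1] and Halpern [2] selected a fixed point of a nonexpansive mapping by adding a vanishing multiple of a constant vector. Moudafi [3] replaced the constant by a contraction, and Marino and Xu [4] brought in the operator $A$. Two-step schemes involving $S$ were studied by Cianciaruso et al. [5] and Yao et al. [6]. In 2012, Wairojjana and Kumam [7] considered
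$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n\big].\tag{1.2}$$
Under conditions that include $\beta_n/\alpha_n\to\tau\in[0,\infty)$, they identified its limit as the solution $\tilde x(\tau)\in F(T)$ of
$$\langle (A-\gamma f)\tilde x(\tau)+\tau(I-S)\tilde x(\tau),\,x-\tilde x(\tau)\rangle\ge0,\quad\forall x\in F(T).\tag{1.3}$$

The number $\tau$ weighs two competing requirements, and each run of (1.2) is directed at one value of it. This suggests the following question: *what does it cost to solve (1.3) for all $\tau$ at once?*

We measure accuracy by the usual projection residual,
$$G_\tau x=P_{F(T)}\Big[x-\frac{(A-\gamma f)x+\tau(I-S)x}{L+\tau}\Big],\qquad R_\tau(x)=\|x-G_\tau x\|.\tag{1.4}$$
Data as above form a *normalized problem* if $0\in F(T)$, $\|f(0)\|\le1$, $\|S0\|\le1$, and (1.1) has a solution with $\|x^*\|\le1$. Whenever (1.1) is solvable, a translation and a dilation produce this form.

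A *method with $N$ evaluations* knows $C,T,A$ and the constants $\gamma,\rho,\bar\gamma,L$. It may use these, and also $P_{F(T)}$, at no cost. It chooses at most $N$ points $x\in C$ in succession and receives $(Sx,f(x))$ for each. It then returns a function $\hat x:[0,\infty)\to C$. Its choices and outputs may be arbitrary measurable functions of the answers received and of an independent random seed.

The cost for a single $\tau$ is well understood. Halpern's iteration applied to $G_\tau$ reaches residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations, uniformly in $\tau$; see Sabach and Shtern [8] and Lieder [9]. Lower bounds and optimal methods for one fixed point problem are given by Diakonikolas [10], Park and Ryu [11], and Bravo et al. [12]. For parametric convex minimization, Giesen et al. [13] and Ndiaye et al. [14] determine how many grid points an approximate solution path requires. Liu and Grigas [15] bound the cost of following such a path under additional smoothness. We know of no matching bounds on the total number of evaluations for the family (1.3), even when $T=A=I$ and $f$ is constant, which gives Browder's path.

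Warm starts on a grid of values of $\tau$ cost $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations. We prove in Section 3 that, for normalized problems in $\ell^2$, the optimal order lies strictly between this and the cost for one $\tau$. It is
$$\frac1\varepsilon\Big(\log\frac1\varepsilon\Big)^{\sigma},\qquad \sigma=\frac12+\frac1\pi\arcsin\frac{\gamma\rho}{\bar\gamma}\in\Big[\frac12,1\Big).\tag{1.5}$$

The upper bound holds in every Hilbert space. It is attained by $x_{n+1}=G_{\tau_n}x_n$, that is, by the following relative of (1.2):
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_{F(T)}\big[\alpha_n\gamma f(x_n)+y_n-\alpha_nAx_n\big].\tag{1.6}$$
Here $\alpha_n=1/(L+\tau_n)$ and $\beta_n=\tau_n\alpha_n$. The ratio $\tau_n$ is raised just enough to give all steps the same length. Other adaptive rules, aimed at one fixed point, appear in [16, 17].

For the lower bound, we construct a nonlinear $S$ that presents different linear systems at different values of $\tau$, and we show that the costs of these systems add. We also treat accuracy in distance on a bounded range of $\tau$. A closing example shows why the ratio is chosen adaptively.

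## 2. Preliminaries

*Notation.* We put $F=F(T)$ and
$$B=A-\gamma f,\qquad \mu=\bar\gamma-\gamma\rho,\qquad q=\frac{\gamma\rho}{\bar\gamma},\qquad a=\frac2\pi\arccos q\in(0,1],$$
so that $\sigma=1-a/2$. The mapping $B$ is monotone and $2L$-Lipschitz, and $g=LI-B$ is $(L-\mu)$-Lipschitz. The letters $K$ and $c$ denote positive constants depending only on $\gamma,\rho,\bar\gamma,L$. They may change from line to line unless they carry a subscript.

**Lemma 2.1** (Kirszbraun–Valentine [18]). *A nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.*

**Lemma 2.2.** *Every normalized problem has the following properties.*

(1) *$G_\tau$ is a contraction with constant $1-\mu/(L+\tau)$ and fixed point $\tilde x(\tau)$. Hence*
$$\|x-\tilde x(\tau)\|\le\frac{L+\tau}{\mu}R_\tau(x),\quad\forall x\in C.\tag{2.1}$$

(2) *There is a set $\Omega\subset F$, invariant under every $G_\tau$ and containing $0$ and every $\tilde x(\tau)$, on which $\|x\|\le K_0$, $\|Bx\|\le K_0$, and*
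$$\|G_sx-G_tx\|\le K_0\Big|\frac1{L+s}-\frac1{L+t}\Big|.\tag{2.2}$$

(3) *For $0\le s\le t$,*
$$\omega(s,t):=\langle B\tilde x(s),\tilde x(t)-\tilde x(s)\rangle\ge0.\tag{2.3}$$

*Proof.* (1) We have $G_\tau x=P_F[(g(x)+\tau Sx)/(L+\tau)]$, which gives the contraction constant. By the characterization of $P_F$, the fixed point equation is (1.3).

(2) By (1.1), $x^*=P_F[x^*-\frac{\tau}{L+\tau}(I-S)x^*]$. Thus $\|G_\tau x^*-x^*\|\le\|Bx^*\|/(L+\tau)$. By (1), the closed set
$$\Omega=\big\{x\in F:\|x-x^*\|\le\max\{1,\|Bx^*\|/\mu\}\big\}$$
is invariant under $G_\tau$, and so it contains $\tilde x(\tau)$. The normalization bounds $x$, $Bx$ and $Sx$ on $\Omega$. The argument of the projection in (1.4) equals $Sx-(Bx-L(I-S)x)/(L+\tau)$, and (2.2) follows.

(3) Let $s<t$, $x=\tilde x(s)$ and $y=\tilde x(t)$. Test (1.3) for $s$ at $y$, and for $t$ at $x$. Add these inequalities with weights $t$ and $s$. Since $I-S$ and $B$ are monotone,
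$$t\langle Bx,y-x\rangle\ge s\langle By,y-x\rangle\ge s\langle Bx,y-x\rangle.$$
This gives (2.3). $\square$

The next estimate resembles the relaxed quasi-orthogonality of Galerkin approximations studied by Feischl [19] and by Feischl and Niederkofler [20]. Its proof uses the standard weights of fractional differences; see Lubich [21].

**Lemma 2.3.** *For a normalized problem and $0\le t_0\le\dots\le t_n$,*
$$\sum_{j=0}^{n-1}\omega(t_j,t_{j+1})\le Kn^{1-a}.\tag{2.4}$$

*Proof.* Put $t_j=t_n$ for $j>n$ and $z_j=\tilde x(t_j)$. Define
$$X_j=A^{1/2}(z_j-z_n),\qquad Y_j=\gamma A^{-1/2}\big(f(z_j)-f(z_n)\big)\qquad(j\ge0),$$
and $X_j=Y_j=0$ for $j<0$. Both sequences are finitely supported, and $\|Y_j-Y_k\|\le q\|X_j-X_k\|$ for all $j,k\in\mathbb Z$.

Write $(1-z)^a=1-\sum_{k\ge1}w_kz^k$. Then $w_k\ge0$, $w_1=a$, and $\sum w_k=1$. If $a<1$ then $w_k=O(k^{-1-a})$, while if $a=1$ then $w_k=0$ for $k>1$. In both cases,
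$$\sum_{k\ge1}w_k\min\{k,n\}\le Kn^{1-a}.\tag{2.5}$$

Let $W(\theta)=(1-e^{i\theta})^a$. Since $|\arg W|\le\pi a/2$, we have $\operatorname{Re}W\ge q|W|$. For a finitely supported sequence $Z$, put $\hat Z(\theta)=\sum_j Z_je^{-ij\theta}$ in the complexification of $H$. Parseval's identity gives
$$\mathcal E(Z):=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}W\,\|\hat Z\|^2\,d\theta=\frac12\sum_{k\ge1}w_k\sum_j\|Z_{j+k}-Z_j\|^2.$$
In particular, $\mathcal E(Y)\le q^2\mathcal E(X)$. Now consider
$$J:=\sum_{k\ge1}w_k\sum_j\langle X_j-Y_j,X_j-X_{j+k}\rangle=\mathcal E(X)-\frac1{2\pi}\operatorname{Re}\int_0^{2\pi}\langle W\hat X,\hat Y\rangle\,d\theta.$$
If $q>0$, the Cauchy–Schwarz inequality gives $J\ge\mathcal E(X)-q^{-1}\sqrt{\mathcal E(X)\mathcal E(Y)}\ge0$. If $q=0$, then $Y=0$ and again $J\ge0$.

In the sum defining $J$, the terms with $j<0$ vanish. For $j\ge0$,
$$\langle X_j-Y_j,X_j-X_{j+k}\rangle=-\omega(t_j,t_{j+k})-\langle Bz_n,z_j-z_{j+k}\rangle.$$
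Moreover, $\sum_{j\ge0}(z_j-z_{j+k})=\sum_{0\le j<k}(z_j-z_n)$ has norm at most $2K_0\min\{k,n\}$. By (2.3) and (2.5),
$$0\le J\le-a\sum_{j=0}^{n-1}\omega(t_j,t_{j+1})+Kn^{1-a}.\qquad\square$$

The remaining lemmas serve the lower bounds. The first uses a screw line in the sense of von Neumann and Schoenberg [22].

**Lemma 2.4.** *There are a real Hilbert space $H_1\cong\ell^2$, an orthogonal operator $U$ on $H_1$, a curve $h:[2,\infty)\to H_1$, and $c_0\in(0,1]$ with the following properties. The operator $B_1=I-qU$ has norm at most $1$, and for $2\le s\le t$,*
$$\|h(t)\|^2\le2t^a,\qquad\|h(t)-h(s)\|\le t-s,\qquad\langle B_1h(s),h(t)-h(s)\rangle\ge c_0\min\{1,t-s\}.\tag{2.6}$$

*Proof.* If $q=0$, take $U=I$, $c_0=1/3$, and $h(t)=\sqrt t\,e$ with a unit vector $e$.

Let $q>0$ and $\phi=\pi a/2$. Let $H_1$ be the complex space $L^2(\nu)$, regarded as a real space, where
$$d\nu(y)=\frac{a}{\Gamma(1-a)}e^{-y}y^{-1-a}\,dy,\qquad y>0.$$
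Put $h(t)(y)=e^{ity}-1$. Differentiation in $t$ shows that
$$\psi(t):=\int(1-e^{ity})\,d\nu(y)=(1-it)^a-1.$$
Hence $\|h(t)\|^2=2\operatorname{Re}\psi(t)\le2t^a$. The Lipschitz bound follows from $\int y^2\,d\nu=a(1-a)\le1$. Expanding the product gives
$$\int\big(h(t)-h(s)\big)\overline{h(s)}\,d\nu=\psi(t)-\psi(s)-\psi(t-s).$$

Let $U$ be multiplication by $e^{-i\phi}$. Since $q=\cos\phi$, the operator $B_1$ is multiplication by $ie^{-i\phi}\sin\phi$. Put
$$\chi(t)=-\operatorname{Im}\big(e^{i\phi}\psi(t)\big)=\sin\phi-\operatorname{Im}\big((t+i)^a\big).$$
Then $\chi(0)=0$, and
$$\langle B_1h(s),h(t)-h(s)\rangle=\sin\phi\,\big[\chi(t-s)-\chi(t)+\chi(s)\big]=\sin\phi\int_0^{t-s}\big(\chi'(v)-\chi'(s+v)\big)\,dv.$$
The derivative $\chi'(t)=a|t+i|^{a-1}\sin\big((1-a)\arg(t+i)\big)$ is strictly decreasing on $[0,\infty)$. So the integrand is positive, and it is at least $\chi'(1)-\chi'(2)$ for $v\le1$. Take $c_0=(\chi'(1)-\chi'(2))\sin\phi$. $\square$

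Hiding a problem by a rotation is a classical device; see Nemirovsky and Yudin [23]. Simchowitz et al. [24] proved matrix–vector lower bounds that grow with the number of eigenvectors sought. Here we need a bound that adds the costs of linear systems with different condition numbers.

**Lemma 2.5.** *Fix $r_1,\dots,r_l\in(0,1)$ and an integer*
$$0\le N\le\frac14\sum_{j=1}^l\frac1{1-r_j}.\tag{2.7}$$
*Let $E\subset\mathbb R^d$ be spanned by orthonormal vectors $e_1,\dots,e_l$. Let $O$ be a Haar distributed orthogonal matrix, and put $V=P_{E^\perp}O$. Suppose a deterministic procedure adaptively chooses $N$ vectors, receives their images under $O$, and returns $\hat y_1,\dots,\hat y_l$. Then the probability that*
$$\|\hat y_j-(I-r_jV)^{-1}e_j\|\ge\frac{r_j}{4\sqrt{1-r_j^2}}\quad\text{for some }j\tag{2.8}$$
*tends to $1$ as $d\to\infty$, uniformly over all procedures.*

*Proof.* By Gram–Schmidt orthogonalization, we may assume that the queries $v_1,\dots,v_N$ are orthonormal. Put $p_n=Ov_n$. Given the first $n-1$ answers, $p_n$ is uniform on the unit sphere of $\{p_1,\dots,p_{n-1}\}^\perp$. Therefore every unit vector $z$ determined by those answers satisfies
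$$\mathbb E\langle p_n,z\rangle^2\le\frac1{d-n+1}.\tag{2.9}$$
We write $o(1)$ for a scalar or vector whose norm tends to zero in probability, uniformly over procedures. By (2.9), $Vv_n=p_n+o(1)$ and $\langle p_n,v_k\rangle=o(1)$ for $k\le n$.

For each $j$, start from $\xi_0^j=\zeta_0^j=e_j$ and define
$$\xi_n^j=\xi_{n-1}^j-\langle\xi_{n-1}^j,v_n\rangle(v_n-r_jp_n),\qquad\zeta_n^j=\zeta_{n-1}^j-\langle\zeta_{n-1}^j,v_n\rangle(v_n-p_n).$$
These vectors have norm at most $3^n$. By (2.9), both $\xi_{n-1}^j$ and $\zeta_{n-1}^j$ have inner product $o(1)$ with $p_n$. Induction on $n$ now gives
$$\langle\xi_n^j,v_k\rangle=o(1)\quad(k\le n),\qquad\xi_n^j=e_j-(I-r_jV)z_n^j+o(1),\tag{2.10}$$
where $z_n^j=\sum_{k\le n}\langle\xi_{k-1}^j,v_k\rangle v_k$. It also gives
$$\langle\zeta_n^j,\zeta_n^k\rangle=\langle e_j,e_k\rangle+o(1).\tag{2.11}$$

Put $\alpha=\langle\xi_{n-1}^j-\zeta_{n-1}^j,v_n\rangle$ and $\beta=\langle\zeta_{n-1}^j,v_n\rangle$. By convexity of the square,
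$$\begin{aligned}\|\xi_n^j-\zeta_n^j\|^2-\|\xi_{n-1}^j-\zeta_{n-1}^j\|^2&=-\alpha^2+\big(r_j\alpha-(1-r_j)\beta\big)^2+o(1)\\&\le(1-r_j)\beta^2+o(1).\end{aligned}$$
By (2.11), $\sum_j\langle\zeta_{n-1}^j,v_n\rangle^2\le1+o(1)$. Dividing by $1-r_j$ and summing over $j$ and $n$, we obtain
$$\sum_{j=1}^l\frac{\|\xi_N^j-\zeta_N^j\|^2}{1-r_j}\le N+o(1).\tag{2.12}$$
Let $j$ be the first index minimizing $\|\xi_N^j-\zeta_N^j\|$, and write $\xi=\xi_N^j$ and $r=r_j$. Then (2.7), (2.11) and (2.12) give $\|\xi\|\ge\frac12-o(1)$.

Fix $k_0$, independently of $d$, so large that
$$\Big(\sum_{k=1}^{k_0}r^{2k}\Big)^{1/2}-\frac{r^{k_0+1}}{1-r}\ge\frac{2r}{3\sqrt{1-r^2}}\quad\text{for all }r\in\{r_1,\dots,r_l\}.$$
For the analysis only, make $k_0$ further queries. Obtain $v_{N+1}$ from $\xi$, and $v_{n+1}$ from $p_n$ for $n>N$, by orthonormalizing against the earlier queries. If the remainder is zero, use any new orthogonal unit vector. By (2.9) and (2.10), $\xi=\|\xi\|v_{N+1}+o(1)$ and $v_{n+1}=p_n+o(1)$ for $n>N$. Thus $V^k\xi=\|\xi\|p_{N+k}+o(1)$ for $1\le k\le k_0$. By (2.10),
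$$(I-rV)^{-1}e_j-\hat y_j=z+\|\xi\|\sum_{k=1}^{k_0}r^kp_{N+k}+\sum_{k>k_0}r^kV^k\xi+o(1),$$
where $z=z_N^j+\xi-\hat y_j$ is determined by the first $N$ answers.

Project this identity onto $z^\perp$. This removes $z$ and, by (2.9), changes each of the orthonormal vectors $p_{N+k}$ by $o(1)$. The norm of the left side is therefore at least $r/(3\sqrt{1-r^2})-o(1)$, which proves (2.8). $\square$

**Lemma 2.6.** *Let $1\le m_0\le m$ be integers, and let*
$$\kappa=\frac{c_0^2}{64}\Big(3+\log\frac m{m_0}\Big)^{-a},\qquad0<\eta\le\frac\kappa m,\qquad\tau_j=\frac{\bar\gamma}{j\eta}\quad(m_0\le j\le m).$$
*Consider any method with*
$$N\le\frac1{4\eta}\sum_{j=m_0}^m\frac1j\tag{2.13}$$
*evaluations. There is a normalized problem with $C=H=\ell^2$, $T=I$, $A=\bar\gamma I$ and linear $f$ on which, with probability greater than $1/2$,*
$$\|\hat x(\tau_j)-\tilde x(\tau_j)\|\ge\frac{\sqrt\kappa}{30j}\quad\text{for some }j\in\{m_0,\dots,m\}.\tag{2.14}$$

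*Proof.* Use the objects of Lemma 2.4, and put $D=2/c_0\ge2$. Define
$$t_0=3+\log\frac m{m_0},\qquad t_j=2+\frac1D\log\frac mj\quad(m_0\le j\le m),\qquad\theta=\frac14t_0^{-a/2}.$$
Then $\kappa=\theta^2/D^2$. For $j\in\{0,m_0,\dots,m\}$, put
$$u_j=\theta h(t_j),\qquad b_j=B_1u_j,\qquad\lambda_j=j\eta.$$
We have $\|b_j\|\le\|u_j\|\le1/2$ and $\lambda_j\le\kappa\le1$.

We first prove two estimates for indices $i>j$. Put $\Delta=t_j-t_i>0$. By (2.6),
$$\Gamma_{ij}:=\langle\lambda_ib_i-\lambda_jb_j,u_j-u_i\rangle\ge\theta^2\big[c_0(\lambda_i-\lambda_j)\min\{1,\Delta\}-\lambda_j\Delta^2\big].$$
If $j\ne0$, then $\lambda_i=e^{D\Delta}\lambda_j$, and consequently
$$\frac{\lambda_j\Delta^2}{\lambda_i-\lambda_j}=\frac{\Delta^2}{e^{D\Delta}-1}\le\frac{\min\{1,\Delta\}}D,\qquad\min\{1,\Delta\}\ge\frac{\lambda_i-\lambda_j}{D\lambda_i}.$$
If $j=0$, then $\lambda_j=0$ and $\Delta\ge1$. In both cases,
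$$\Gamma_{ij}\ge\kappa\frac{(\lambda_i-\lambda_j)^2}{\lambda_i}=\kappa\eta\frac{(i-j)^2}i.\tag{2.15}$$
Also $\lambda_jD\Delta\le\lambda_i-\lambda_j$. Together with $\lambda_i\le\kappa$, this gives
$$\|\lambda_ib_i-\lambda_jb_j\|^2\le\Big(\frac{\lambda_i-\lambda_j}2+\lambda_j\theta\Delta\Big)^2\le(\lambda_i-\lambda_j)^2\le\Gamma_{ij}.\tag{2.16}$$

Next, let $E$ have orthonormal basis $e_{m_0},\dots,e_m$. Put $s_0=0$, and $s_j=\sqrt{\kappa\eta/(4j)}$ for $j\ne0$. Since $(i-j)^2/i\ge1/(2j)$ for $i>j\ge1$, (2.15) gives $s_i^2+s_j^2\le\Gamma_{ij}$. The same inequality is immediate for $j=0$. Define
$$\Psi(u_0)=(u_0,0),\qquad\Psi(u_j)=(u_j+\lambda_jb_j,\,s_je_j)\quad(j\ne0).$$
By (2.16),
$$\|\Psi(u_j)-\Psi(u_i)\|^2=\|u_j-u_i\|^2-2\Gamma_{ij}+\|\lambda_ib_i-\lambda_jb_j\|^2+s_i^2+s_j^2\le\|u_j-u_i\|^2.$$
Lemma 2.1 extends $\Psi$ to a nonexpansive mapping $(\Psi_1,\Psi_2):H_1\to H_1\oplus E$.

Now embed $E$ in $\mathbb R^d$ and take $V$ as in Lemma 2.5. On $H=H_1\oplus\mathbb R^d\cong\ell^2$, set
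$$f(x,y)=(\rho Ux,0),\qquad S(x,y)=(\Psi_1x,\ \Psi_2x+Vy).\tag{2.17}$$
The range of $V$ is orthogonal to $E$, so $S$ is nonexpansive. It fixes $(u_0,0)$, which has norm at most $1/2$. Hence the problem is normalized.

For $\tau=\tau_j$, (1.3) reads $S(x,y)=(x,y)+\lambda_j(B_1x,y)$. Its solution is
$$\tilde x(\tau_j)=\big(u_j,\ s_jr_j(I-r_jV)^{-1}e_j\big),\qquad r_j=\frac1{1+\lambda_j}.$$
An evaluation at $(x,y)$ can be answered from $Oy$. Since $1/(1-r_j)\ge1/(j\eta)$, (2.13) implies (2.7). For each fixed seed, apply Lemma 2.5 with $\hat y_j$ equal to the second component of $\hat x(\tau_j)$ divided by $s_jr_j$. For $d$ large, with probability at least $3/4$ over $O$, some $j$ satisfies
$$\|\hat x(\tau_j)-\tilde x(\tau_j)\|\ge\frac{s_jr_j^2}{4\sqrt{1-r_j^2}}\ge\frac{s_j}{8\sqrt{3\lambda_j}}\ge\frac{\sqrt\kappa}{30j}.$$
The required $d$ does not depend on the seed. By Fubini's theorem, there is one matrix $O$ for which this event has probability greater than $1/2$ over the seed. $\square$

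## 3. Main Results

**Theorem 3.1.** *Consider a normalized problem in a real Hilbert space. Let $0<\varepsilon<1/2$ and $\delta=\varepsilon/(1+K_0)$. Iterate $G_0$ from $0$ until reaching a point $x_0$ with $R_0(x_0)<\delta$, and put $\tau_{-1}=0$. For $n\ge0$, define*
$$\tau_n=\min\{\tau\in[\tau_{n-1},1/\delta]:R_\tau(x_n)=\delta\},\qquad x_{n+1}=G_{\tau_n}x_n,\tag{3.1}$$
*and set $\hat x(\tau)=x_n$ on $[\tau_{n-1},\tau_n)$. If the set in (3.1) is empty, set $\hat x(\tau)=x_n$ on $[\tau_{n-1},\infty)$ and stop.*

*Then the method stops after at most $K\varepsilon^{-1}(\log(1/\varepsilon))^\sigma$ evaluations, and*
$$R_\tau(\hat x(\tau))\le\varepsilon,\quad\forall\tau\in[0,\infty).\tag{3.2}$$

*Proof.* All iterates lie in $\Omega$. By Lemma 2.2(1), finding $x_0$ takes at most $K\log(1/\delta)$ evaluations. One evaluation at $x_n$ determines $G_\tau x_n$ for every $\tau$, so each step (3.1) costs one evaluation.

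We first prove termination and (3.2). For $n\ge1$,
$$R_{\tau_{n-1}}(x_n)\le\Big(1-\frac\mu{L+\tau_{n-1}}\Big)\delta<\delta.$$
Since $R_\tau(x_n)$ is continuous in $\tau$, we have $0<\tau_0<\tau_1<\cdots$ and $R_\tau(\hat x(\tau))\le\delta$ on $[0,1/\delta]$. If $n\ge1$ and $\tau_n$ is defined, then (2.2) gives
$$\frac{\mu\delta}{K_0}\le1-\frac{L+\tau_{n-1}}{L+\tau_n}\le\log\frac{L+\tau_n}{L+\tau_{n-1}}.\tag{3.3}$$
Thus the method stops, and at most $K/\delta$ indices have $\tau_n<1$. For $\tau>1/\delta$, (2.2) bounds the residual of the last iterate by $\delta+K_0\delta=\varepsilon$. This proves (3.2).

Next, we improve (3.3) by using the equality of the step lengths. Put
$$d_n=x_{n+1}-x_n,\qquad b_n=Lx_{n+1}-g(x_n)=Bx_n+Ld_n,$$
so that $\|d_n\|=\delta$. The characterization of $P_F$ gives
$$\Big\langle\frac{b_n}{\tau_n}+x_{n+1}-Sx_n,\ y-x_{n+1}\Big\rangle\ge0,\quad\forall y\in F.$$
For $n\ge1$, use this at index $n$ with $y=x_n$, and at index $n-1$ with $y=x_{n+1}$. Adding, we get
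$$\Big\langle\frac{b_{n-1}}{\tau_{n-1}}-\frac{b_n}{\tau_n},d_n\Big\rangle\ge\delta^2-\langle Sx_n-Sx_{n-1},d_n\rangle\ge0.$$
On the other hand,
$$\langle b_n-b_{n-1},d_n\rangle=L\delta^2-\langle g(x_n)-g(x_{n-1}),d_n\rangle\ge\mu\delta^2.$$
These two inequalities show that $\langle b_n,d_n\rangle>0$ and
$$\mu\delta^2\le\Big(1-\frac{\tau_{n-1}}{\tau_n}\Big)\langle b_n,d_n\rangle\le\log\Big(\frac{\tau_n}{\tau_{n-1}}\Big)\langle b_n,d_n\rangle.\tag{3.4}$$

Finally, we count the indices with $\tau_n\ge1$. Put $\ell=\mu/(2L)$. For $k\ge0$, let the $k$th block consist of the indices with $e^{k\ell}\le\tau_n<e^{(k+1)\ell}$. Consider a nonempty block $\{i,\dots,j\}$, and put $m_k=j-i$ and $\omega_k=\omega(\tau_i,\tau_j)$. Take square roots in (3.4), sum over $i<n\le j$, and apply the Cauchy–Schwarz inequality. This gives
$$2Lm_k^2\delta^2\le\sum_{n=i+1}^j\langle b_n,d_n\rangle.$$
Since $\|b_n-Bx_{i+1}\|\le(2(n-i)-1)L\delta$, the right side is at most
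$$\langle Bx_{i+1},x_{j+1}-x_{i+1}\rangle+Lm_k^2\delta^2.$$
By Lemma 2.2(1), $\|x_{n+1}-\tilde x(\tau_n)\|\le K\delta e^{k\ell}$ throughout the block. The function $(x,y)\mapsto\langle Bx,y-x\rangle$ is $K$-Lipschitz on $\Omega\times\Omega$. Hence
$$Lm_k^2\delta^2\le\omega_k+K\delta e^{k\ell}.\tag{3.5}$$

Let $M\le K\log(1/\delta)$ be the number of nonempty blocks. Apply Lemma 2.3 to the values of $\tau_n$ at their endpoints, and discard the nonnegative terms between blocks. This gives $\sum_k\omega_k\le KM^{1-a}$, and so $\sum_k\sqrt{\omega_k}\le KM^{1-a/2}$. Every nonempty block has $\delta e^{k\ell}\le1$, so the geometric sum $\sum_k\sqrt{\delta e^{k\ell}}$ is at most $K$. By (3.5),
$$\sum_k(m_k+1)\le\frac K\delta\big(M^{1-a/2}+1\big)+M\le\frac K\varepsilon\Big(\log\frac1\varepsilon\Big)^\sigma.\qquad\square$$

The next theorem shows that this order is optimal.

**Theorem 3.2.** *There are $c,\varepsilon_0>0$, depending only on $\gamma,\rho,\bar\gamma,L$, with the following property. Let $0<\varepsilon<\varepsilon_0$. Suppose that a deterministic or randomized method with $N$ evaluations satisfies (3.2) with probability at least $1/2$ on every normalized problem in $\ell^2$. Then*
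$$N\ge\frac c\varepsilon\Big(\log\frac1\varepsilon\Big)^\sigma.\tag{3.6}$$
*This remains true if success is required only for $C=H$, $T=I$, $A=\bar\gamma I$ and linear $f$.*

*Proof.* In Lemma 2.6, take
$$m_0=1,\qquad m=\lceil\varepsilon^{-1/2}\rceil,\qquad\eta=\frac{120L\varepsilon}{\mu\sqrt\kappa}.$$
Then $\kappa$ has order $(\log(1/\varepsilon))^{-a}$, so $m\eta\le\kappa$ for small $\varepsilon$.

Suppose that (2.13) holds. Since $j\eta\le1$ and $\bar\gamma\le L$, we have $L+\tau_j\le2L/(j\eta)$. On the problem given by Lemma 2.6, (2.1) and (2.14) show that, with probability greater than $1/2$, some $j$ satisfies
$$R_{\tau_j}(\hat x(\tau_j))\ge\frac{\mu j\eta}{2L}\cdot\frac{\sqrt\kappa}{30j}=2\varepsilon.$$
This contradicts the hypothesis. Therefore
$$N>\frac{\log m}{4\eta}\ge\frac c\varepsilon\Big(\log\frac1\varepsilon\Big)^{1-a/2}.\qquad\square$$

In particular, we obtain the cost for the family of Yao et al. [6] and for Browder's path.

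**Corollary 3.3.** *For normalized problems in $\ell^2$, consider the task of producing, for every $\alpha\in(0,1]$, a point $x_\alpha$ with*
$$\big\|x_\alpha-P_{F(T)}[\alpha f(x_\alpha)+(1-\alpha)Sx_\alpha]\big\|\le\varepsilon.$$
*As $\varepsilon\to0$, the optimal number of evaluations has order $\varepsilon^{-1}(\log(1/\varepsilon))^{1/2+(\arcsin\rho)/\pi}$. For $T=I$ and constant $f$, it has order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$.*

*Proof.* Apply Theorems 3.1 and 3.2 with $A=I$, $\gamma=\bar\gamma=L=1$ and $\alpha=1/(1+\tau)$. Constant mappings $f$ are the case $\rho=0$. $\square$

On a bounded range of $\tau$, we can also measure the distance to the solutions.

**Theorem 3.4.** *There are $\Lambda_0\ge1$ and $\varepsilon_0>0$, depending only on $\gamma,\rho,\bar\gamma,L$, such that the following holds for $\Lambda\ge\Lambda_0$ and $0<\varepsilon<\varepsilon_0$. A deterministic method with at most $K\Lambda/\varepsilon$ evaluations achieves*
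$$\|\hat x(\tau)-\tilde x(\tau)\|\le\varepsilon,\quad\forall\tau\in[0,\Lambda],\tag{3.7}$$
*on every normalized problem. Any method that achieves (3.7) with probability at least $1/2$ on every normalized problem in $\ell^2$ needs at least $c\Lambda/\varepsilon$ evaluations.*

*Proof.* Put $K_1=K_0/\mu$. By (2.1) and (2.2),
$$\|\tilde x(t)-\tilde x(s)\|\le K_1\frac{t-s}{L+t},\qquad0\le s\le t.\tag{3.8}$$
Let $\tau_n=n\mu\varepsilon/(2K_1)$. With at most $K\log(1/\varepsilon)$ evaluations, find $x_0\in\Omega$ within $\varepsilon/2$ of $\tilde x(0)$. Put $x_{n+1}=G_{\tau_n}x_n$. Then
$$\|x_{n+1}-\tilde x(\tau_{n+1})\|\le\Big(1-\frac\mu{L+\tau_n}\Big)\|x_n-\tilde x(\tau_n)\|+\frac\mu{L+\tau_n}\cdot\frac\varepsilon2.$$
By induction, $\|x_n-\tilde x(\tau_n)\|\le\varepsilon/2$. By (3.8) and $\mu\le L$, setting $\hat x(\tau)=x_n$ on $[\tau_n,\tau_{n+1})$ gives (3.7) after at most $K\Lambda/\varepsilon$ evaluations.

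For the lower bound, apply Lemma 2.6 with $m=2m_0$, so that $\kappa$ is a constant. Take
$$m_0=\Big\lfloor\frac{\sqrt\kappa}{120\varepsilon}\Big\rfloor,\qquad\eta=\frac{\bar\gamma}{m_0\Lambda},\qquad\Lambda_0=\max\Big\{1,\frac{2\bar\gamma}\kappa\Big\}.$$
For small $\varepsilon$ we have $m_0\ge1$. Also $m\eta\le\kappa$, and all the parameters $\bar\gamma/(j\eta)$ lie in $[0,\Lambda]$. The error in (2.14) is at least $2\varepsilon$. A successful method must therefore violate (2.13), and so $N>m_0\Lambda/(8\bar\gamma)\ge c\Lambda/\varepsilon$. $\square$

*Remark 3.5.* For one value $\tau\le\Lambda$, iteration of $G_\tau$ reaches distance $\varepsilon$ in $O(\Lambda\log(1/\varepsilon))$ evaluations. By Theorem 3.4, asking for the whole family changes the factor $\log(1/\varepsilon)$ to $1/\varepsilon$.

*Remark 3.6.* The factor $\sqrt{\log(1/\varepsilon)}$ for Browder's path comes from nonlinearity. Let $C=H$, $T=A=I$, $\gamma=L=1$, $f\equiv u$, and $Sx=Vx+s$ with $V$ linear. The first $n$ Halpern iterates for $G_\tau$, started at $0$, are combinations of $V^ku$ and $V^ks$, $k<n$, with coefficients depending only on $\tau$. By [9], the $n$th iterate has residual at most $2\|\tilde x(\tau)\|/(n+1)$. For such normalized problems, $O(1/\varepsilon)$ evaluations therefore serve all $\tau$. This is the familiar shift invariance of Krylov spaces [25].

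*Remark 3.7.* Our bounds count evaluations of $S$ and $f$ only. They do not include the cost of $P_{F(T)}$ or of the scalar search in (3.1). When $F(T)=H$, that search amounts to solving a quadratic equation. The lower bounds make no claim about spaces of fixed finite dimension.

The parameters in (1.2) are prescribed in advance. Our example shows that a prescribed nondecreasing ratio cannot keep the residual of (1.6) below $\varepsilon$ at the optimal cost.

*Example 3.8.* Let $C=H=\mathbb R$, $T=A=I$, $\gamma=\bar\gamma=L=1$, $f=0$, and $Sx=(1-\vartheta)x+\vartheta$ with $0<\vartheta\le1$. This problem is normalized, and
$$\tilde x(\tau)=\frac{\vartheta\tau}{1+\vartheta\tau},\qquad R_\tau(x)\ge\vartheta|x-\tilde x(\tau)|.$$
Let $\varepsilon<1/16$. Let $0=\tau_0\le\dots\le\tau_N$ be independent of $\vartheta$, with $\tau_N\ge1/\varepsilon$. Suppose that $x_{n+1}=G_{\tau_n}x_n$ satisfies $R_{\tau_n}(x_n)\le\varepsilon$ for all $n\le N$ and all $\vartheta$.

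Let $n_k$ be the first index with $\tau_n\ge3^k$. For $1\le3^k\le1/(16\varepsilon)$, choose $\vartheta=3^{-k}$. Then $x_{n_k-1}\le\frac12+\frac1{16}$ and $x_{n_{k+1}}\ge\frac34-\frac1{16}$. Each step has length at most $\varepsilon$, so $n_{k+1}-n_k+1\ge1/(8\varepsilon)$. Summing over $k$ gives
$$N\ge\Big(\frac1{8\varepsilon}-1\Big)\log_3\frac1{16\varepsilon}.$$
By contrast, the adaptive rule (3.1) uses $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ evaluations on every normalized problem with these constants and $f=0$.
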